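# Classwise Robust Confidence for a Short Proof of the Fragility Index Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fragility Index (FI) measures how quickly a classifier's expected ranking error can exceed a target under distributional shift. The main theorem of Cui et al. (2025) bounds FI by the fragility of a pointwise training loss, under either the Kullback–Leibler (KL) divergence or a Wasserstein distance. We give a shorter, self-contained proof that assigns one nonnegative number to each class, its robust confidence. Training bounds a weighted sum of two of these numbers from below, and their unweighted sum controls the ranking error. Comparing the two sums proves the theorem. The argument also removes one of the theorem's two assumptions and gives a stronger bound, which can reach the ranking target zero and is attained in an example.

## 1. Introduction

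Ranking quality concerns pairs of observations, while classifiers are usually trained on losses of single observations. Cui et al. (2025) connect the two under distributional ambiguity. They evaluate a classifier by the FI of its ranking error, and they train it by minimizing the fragility $k$ of an ordinary loss. Their Theorem 2, on which this training method rests, states that

$$
\mathrm{FI}_{i|j}(p_i;t_{ij})\le \frac{\max\{q_i,q_j\}}{q_i+q_j}\,ak .
$$

Here $q_i,q_j$ are class proportions, $a$ depends on the loss, and $t_{ij}$ is an explicit target.

Their proof compares distributions. For every shifted law of pairs, it builds a shifted law of labeled observations and bounds the divergence of the second by that of the first. A small example suggests that this construction can be avoided.

**Example 1.** Consider two classes with two observations each. In both classes, the classifier gives the correct label probabilities $0.9$ and $0.3$. Let the loss be one minus that probability. The ranking error of a pair is the sum of its two losses minus one, and the two losses are independent. Every exponential moment of the ranking error therefore factors into one number per class, and these moments determine the KL-based FI.

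One number per class suffices in general. We define a robust confidence $g_y\ge0$ for each class $y$ and reduce the theorem to

$$
q_ig_i+q_jg_j\le\max\{q_i,q_j\}\,(g_i+g_j).
$$

### 1.1. Contributions

- *A shorter proof.* We prove the pairwise and multi-class bounds, for both divergences, with the original targets and constants. The proof consists of one elementary lemma and two chains of inequalities. It invokes no result of Cui et al. (2025).
- *One assumption fewer.* Their nontriviality condition on the training target is not needed.
- *A stronger conclusion.* The same inequalities bound FI at lower targets. If the training target is small enough, these include zero, a target that the original theorem never reaches.

### 1.2. Notations

We write $[C]=\{1,\dots,C\}$ and $\mathcal P(\mathcal Z)$ for the set of probability laws on $\mathcal Z$. Losses, costs and test functions are real-valued and measurable. An empty infimum is $+\infty$. All proofs are in Appendix A.

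## 2. Related Literature

### 2.1. Robust Satisficing and Ranking

Fragility as an objective comes from robust satisficing (Long et al. 2023). Under KL divergence it is essentially the riskiness index of Aumann and Serrano (2008), who also study independent sums. Without distributional shift, Kotłowski et al. (2011) and Agarwal (2014) control ranking regret by pointwise losses. Dai et al. (2023) use classwise transport penalties in robust AUC optimization.

The closest work is Cui et al. (2025), whose Appendix D.6 contains the only earlier proof of the bound that we know. They use the closed forms in our Lemma 1(a) for computation, and their Appendix A.5 splits the binary Wasserstein FI into classwise terms. Their proof of the bound uses neither device. We do not revisit their convex reformulations of the training problem.

### 2.2. Variational Formulas and Tensorization

Our lemma collects standard facts. Its KL formula is the Gibbs variational principle (Donsker and Varadhan 1975). Its transport formula is the basic identity of Wasserstein robust optimization (Mohajerin Esfahani and Kuhn 2018, Zhang et al. 2022). Both have very short proofs for an empirical law, which we include.

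Treating a product measure through test functions is also an established idea. Maurey (1991) uses it for concentration inequalities, and Lacker (2015) develops the duality between chain rules for divergences and properties of risk measures. Our contribution is to apply this viewpoint to the true-class probabilities, whose nonnegativity then gives the bound.

## 3. Fragility Index and FI-Based Training

### 3.1. FI in Multi-Class Classification

The setting is that of Cui et al. (2025). Let $\hat{\mathbb P}$ be the empirical law of a finite sample in $\mathcal X\times[C]$, where $\mathcal X\subseteq\mathbb R^M$ and $C\ge2$. Class $y$ has proportion $q_y>0$ and empirical feature law $\hat{\mathbb P}_y$. For $i\ne j$, put $\hat{\mathbb Q}_{ij}=\hat{\mathbb P}_i\otimes\hat{\mathbb P}_j$.

The divergence $D(\nu,\mu)$ is either $D_{\rm KL}(\nu\Vert\mu)$ throughout, or throughout

$$
W(\nu,\mu)=\inf_{\pi\in\Pi(\nu,\mu)}\mathbb E_\pi[c(z,\hat z)],
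$$

where $\Pi(\nu,\mu)$ is the set of couplings. On $\mathcal X\times[C]$, we allow any cost $c\ge0$ with $c(z,z)=0$, such as $\|\boldsymbol x-\hat{\boldsymbol x}\|+\gamma\mathbb I(y\ne\hat y)$. Features of class $y$ carry the cost $c_y(\boldsymbol x,\hat{\boldsymbol x})=c((\boldsymbol x,y),(\hat{\boldsymbol x},y))$. Pairs from classes $i$ and $j$ carry the sum of $c_i$ and $c_j$.

A matrix $\boldsymbol B$ with columns $\boldsymbol\beta_y$ defines the softmax probabilities $p_y(\boldsymbol x)\propto\exp(\boldsymbol\beta_y^T\boldsymbol x)$. The ranking error of a pair $(\boldsymbol x^i,\boldsymbol x^j)$ is $\varepsilon_{i|j}=p_i(\boldsymbol x^j)-p_i(\boldsymbol x^i)$.

**Definition 1 (Fragility Index).** For a ranking target $t\in\mathbb R$,

$$
\mathrm{FI}_{i|j}(p_i;t)=\inf\left\{\kappa>0 \;\middle|\; \mathbb E_{\mathbb Q}[\varepsilon_{i|j}]\le t+\kappa D(\mathbb Q,\hat{\mathbb Q}_{ij}),\ \forall\,\mathbb Q\in\mathcal P(\mathcal X^2)\right\}.
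$$

The multi-class index $\mathrm{FI}(\boldsymbol p;t)$ is the mean of these values over the $C(C-1)$ ordered pairs.

### 3.2. Training via Surrogate Objective

Fix a loss $\ell$, a regularizer $R$, a parameter set $\mathcal B$ and a training target $\tau$. A pair $(k,\boldsymbol B)\in[0,\infty)\times\mathcal B$ is *feasible* if

$$
\mathbb E_{\mathbb P}[\ell(\boldsymbol B^T\boldsymbol x,y)]+R(\boldsymbol B)\le\tau+kD(\mathbb P,\hat{\mathbb P}),\qquad\forall\,\mathbb P\in\mathcal P(\mathcal X\times[C]). \tag{1}
$$

Training minimizes $k$ over feasible pairs. We keep only the second of the two original assumptions.

**Assumption 1 (Probability–loss dominance).** For some constants $a>0$ and $b\ge0$,

$$
1-p_y(\boldsymbol x)\le a\,\ell(\boldsymbol B^T\boldsymbol x,y)+b,\qquad\forall\,\boldsymbol B\in\mathcal B,\ \boldsymbol x\in\mathcal X,\ y\in[C].
$$

For cross-entropy, one can take $a=1$ and $b=0$.

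## 4. Connection between Training Fragility and Ranking-Error FI

### 4.1. Classwise Robust Confidence

Fix $K>0$. For a finitely supported law $\mu$ and a function $f$ bounded above, define

$$
V_\mu(f)=\inf_{\nu:\,D(\nu,\mu)<\infty}\big\{\mathbb E_\nu[f]+KD(\nu,\mu)\big\}\in[-\infty,\infty).
$$

This value is nondecreasing in $f$ and nonnegative when $f\ge0$. Taking $\nu=\mu$ shows that $V_\mu(f)\le\mathbb E_\mu[f]$.

**Lemma 1.** *The following hold for functions bounded above.*

*(a) (Closed form)*

$$
V_\mu(f)=
\begin{cases}
-K\ln\mathbb E_\mu\big[e^{-f/K}\big], & D=D_{\rm KL},\\[1mm]
\mathbb E_{\hat z\sim\mu}\big[\inf_z\{f(z)+Kc(z,\hat z)\}\big], & D=W.
\end{cases}
$$

*(b) (Pairs)* $\;V_{\hat{\mathbb Q}_{ij}}\big(f_i(\boldsymbol x^i)+f_j(\boldsymbol x^j)\big)=V_{\hat{\mathbb P}_i}(f_i)+V_{\hat{\mathbb P}_j}(f_j)$.

*(c) (Classes)* $\;V_{\hat{\mathbb P}}(h)\le\sum_{y\in[C]}q_yV_{\hat{\mathbb P}_y}\big(h(\cdot,y)\big)$.

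We call $g_y=V_{\hat{\mathbb P}_y}(p_y)\ge0$ the *robust confidence* of class $y$. It is the lowest mean true-class probability that an adversary can produce in that class, after adding a charge of $K$ per unit of divergence.

### 4.2. The FI Bound

**Theorem 1.** *Suppose Assumption 1 holds and $(k,\boldsymbol B)$ is feasible. For $i\ne j$, define*

$$
t_{ij}=b+\frac{a}{q_i+q_j}\Big[\tau-R(\boldsymbol B)-\sum_{y\notin\{i,j\}}q_y\,\mathbb E_{\hat{\mathbb P}_y}[\ell(\boldsymbol B^T\boldsymbol x,y)]\Big],\qquad t_{\max}=\max_{i\ne j}t_{ij}.
$$

*Then, for every $i\neq j$ and every $s\ge\max\{q_i,q_j\}$,*

$$
\mathrm{FI}_{i|j}\Big(p_i;\,1-\frac{q_i+q_j}{s}(1-t_{ij})\Big)\le\frac{\max\{q_i,q_j\}}{s}\,ak. \tag{2}
$$

*In particular,*

$$
\mathrm{FI}_{i|j}(p_i;t_{ij})\le\frac{\max\{q_i,q_j\}}{q_i+q_j}\,ak, \tag{3}
$$

$$
\mathrm{FI}(\boldsymbol p;t_{\max})\le\frac{ak}{C(C-1)}\sum_{i\ne j}\frac{\max\{q_i,q_j\}}{q_i+q_j}\le ak. \tag{4}
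$$

Inequalities (3) and (4) are the full conclusion of Theorem 2 of Cui et al. (2025). Table 1 compares the two proofs.

| Step in the original proof | Counterpart here |
|---|---|
| Derive $k>0$ from a nontriviality assumption | Take any $K>ak$ |
| Build a labeled law from each pair law and compute its loss | Not needed |
| Apply the KL chain rule over labels | Convexity of $-\ln$ |
| Split the pair KL into marginal terms and mutual information | $e^{u+v}=e^ue^v$ |
| Mix classwise couplings | Restrict an infimum over points |
| Project a pair coupling onto its coordinates | Split an infimum over points |
| Average two pointwise bounds on the ranking error | One pointwise bound, and $g_y\ge0$ |

*Table 1. The steps of the original proof and their counterparts.*

The original proof is also elementary, and parts (b) and (c) of Lemma 1 are dual to its divergence inequalities. The saving is that both parts can be read off part (a), after which the argument has no cases.

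Inequality (2) gives additional information. For two balanced classes, (3) bounds FI at $t_{ij}$, while (2) also bounds it at $2t_{ij}-1$. This matters because $t_{ij}$ is always positive (Appendix A.2), whereas zero is the target that separates correct from incorrect rankings.

**Corollary 1 (Target zero).** *Under the conditions of Theorem 1, if $t_{ij}\le\min\{q_i,q_j\}/(q_i+q_j)$, then*

$$
\mathrm{FI}_{i|j}(p_i;0)\le\frac{\max\{q_i,q_j\}}{(q_i+q_j)(1-t_{ij})}\,ak\le ak .
$$

Cui et al. (2025, Theorem B.1) lower the target in a different way that is specific to cross-entropy. Corollary 1 applies to every loss satisfying Assumption 1, but we do not claim that it subsumes their refinement.

**Revisiting Example 1.** Use KL divergence with $a=1$, $b=0$, $R=0$ and $\tau=1/2$, so that $t_{12}=1/2$. The least feasible $k$ for this classifier is

$$
k^*=\frac{0.2}{\ln\big((1+\sqrt5)/2\big)}\approx0.416 .
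$$

Inequality (3) is uninformative here, because no ranking error in the sample exceeds $0.4$. Corollary 1 gives $\mathrm{FI}_{1|2}(p_1;0)\le k^*$, and equality holds (Appendix A.4).

## 5. Conclusion

The bound of Cui et al. (2025) follows from comparing a weighted and an unweighted sum of two robust confidences, and this comparison accounts for the factor $\max\{q_i,q_j\}$. Beyond $D\ge0$ and $D(\mu,\mu)=0$, the proof of Theorem 1 uses the divergence only through parts (b) and (c) of Lemma 1. It therefore applies to any other divergence with those two properties.

## Appendix A. Mathematical Proof

### A.1. Proof of Lemma 1

**(a)** For KL divergence, put $Z=\mathbb E_\mu[e^{-f/K}]$ and $d\mu_f=Z^{-1}e^{-f/K}d\mu$. For every $\nu\ll\mu$,

$$
\mathbb E_\nu[f]+KD_{\rm KL}(\nu\Vert\mu)=-K\ln Z+KD_{\rm KL}(\nu\Vert\mu_f).
$$

The last term is nonnegative and vanishes at $\nu=\mu_f$.

For $W$, the value $V_\mu(f)$ is the infimum of $\mathbb E_\pi[f(z)+Kc(z,\hat z)]$ over laws $\pi$ of finite cost with second marginal $\mu$. Minimizing the integrand over $z$ gives the stated expression as a lower bound. Sending each of the finitely many atoms $\hat z$ along a minimizing sequence approaches that bound.

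**(b)** Apply (a). For KL divergence, the expectation of $e^{-f_i/K}e^{-f_j/K}$ factors by independence. For $W$, the cost is additive, so the infimum over $(\boldsymbol x^i,\boldsymbol x^j)$ is a sum of two infima.

**(c)** Apply (a) and condition on the label. For KL divergence, the claim is the convexity inequality $-\ln\sum_yq_yZ_y\le-\sum_yq_y\ln Z_y$, where $Z_y=\mathbb E_{\hat{\mathbb P}_y}[e^{-h(\cdot,y)/K}]$. For $W$, restrict the infimum at each sample to points with that sample's label, which can only increase it. ∎

### A.2. Proof of Theorem 1

Fix $i\ne j$ and $K>ak$. Put $m=\max\{q_i,q_j\}$ and $h(\boldsymbol x,y)=1-b-a\ell(\boldsymbol B^T\boldsymbol x,y)$. Assumption 1 says that $h(\cdot,y)\le p_y$. Hence $V_{\hat{\mathbb P}_y}(h(\cdot,y))$ is at most $g_y$, and it is also at most $\mathbb E_{\hat{\mathbb P}_y}[h(\cdot,y)]$. By (1) and Lemma 1(c),

$$
1-b-a\big(\tau-R(\boldsymbol B)\big)\le V_{\hat{\mathbb P}}(h)\le q_ig_i+q_jg_j+\sum_{y\notin\{i,j\}}q_y\,\mathbb E_{\hat{\mathbb P}_y}[h(\cdot,y)].
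$$

Subtracting the last sum from the left side leaves exactly $(q_i+q_j)(1-t_{ij})$. Therefore

$$
(q_i+q_j)(1-t_{ij})\le q_ig_i+q_jg_j\le m(g_i+g_j)\le m\,V_{\hat{\mathbb Q}_{ij}}(1-\varepsilon_{i|j}). \tag{A.1}
$$

The middle inequality uses $g_i,g_j\ge0$. The last uses Lemma 1(b) and $p_i(\boldsymbol x^i)+p_j(\boldsymbol x^j)\le1-\varepsilon_{i|j}$, which holds because $p_i+p_j\le1$.

Let $s\ge m$. Since $1-\varepsilon_{i|j}\ge0$, inequality (A.1) and the definition of $V$ give, for every $\mathbb Q$,

$$
(q_i+q_j)(1-t_{ij})\le s\big(1-\mathbb E_{\mathbb Q}[\varepsilon_{i|j}]\big)+mK\,D(\mathbb Q,\hat{\mathbb Q}_{ij}).
$$

After division by $s$, this is the constraint of Definition 1 with $\kappa=mK/s$ and the target in (2). Letting $K\downarrow ak$ proves (2). The choice $s=q_i+q_j$ gives (3). Raising the target cannot increase FI, so averaging (3) over ordered pairs gives (4). ∎

Softmax probabilities satisfy $g_y\le\mathbb E_{\hat{\mathbb P}_y}[p_y]<1$, so the first inequality in (A.1) also shows that $t_{ij}>0$.

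### A.3. Proof of Corollary 1

The hypothesis says that $s=(q_i+q_j)(1-t_{ij})$ is at least $\max\{q_i,q_j\}$. Substitute this $s$ into (2). ∎

### A.4. Calculations for Example 1

The example is realized by $M=1$ and $(\beta_1,\beta_2)=(1,0)$, with features $\ln9$ and $\ln(3/7)$ in class 1 and their negatives in class 2. In each class, $\ell-1/2$ takes the values $-0.4$ and $0.2$ with equal probability. In particular, $k=0$ is infeasible. For $k>0$, put $u=e^{0.2/k}>1$. By Lemma 1(a) with $f=-\ell$ and $K=k$, constraint (1) is equivalent to

$$
\mathbb E_{\hat{\mathbb P}}\big[e^{(\ell-1/2)/k}\big]=\tfrac12(u^{-2}+u)\le1 .
$$

This rearranges to $(u-1)(u^2-u-1)\le0$, which means $k\ge k^*$.

Under $\hat{\mathbb Q}_{12}$, the ranking error is the sum of two independent copies of $\ell-1/2$. By Lemma 1(a) with $f=-\varepsilon_{1|2}$, the constraint of Definition 1 at target zero and $\kappa=k$ reads $\big(\tfrac12(u^{-2}+u)\big)^2\le1$. The two constraints coincide, so $\mathrm{FI}_{1|2}(p_1;0)=k^*$. ∎

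## References

Agarwal S (2014) Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research* 15:1653–1674.

Aumann RJ, Serrano R (2008) An economic index of riskiness. *Journal of Political Economy* 116(5):810–836.

Cui Z, Long DZ, Qi J, Yang C, Zhan R (2025) Fragility-aware classification for risk characterization and robust learning. arXiv:2502.13024. Numbering follows the version with this title.

Dai S, Xu Q, Yang Z, Cao X, Huang Q (2023) DRAUC: An instance-wise distributionally robust AUC optimization framework. *Advances in Neural Information Processing Systems* 36. arXiv:2311.03055.

Donsker MD, Varadhan SRS (1975) Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics* 28(1):1–47.

Kotłowski W, Dembczyński K, Hüllermeier E (2011) Bipartite ranking through minimization of univariate loss. *Proceedings of the 28th International Conference on Machine Learning*.

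Lacker D (2015) Law invariant risk measures and information divergences. arXiv:1510.07030.

Long DZ, Sim M, Zhou M (2023) Robust satisficing. *Operations Research* 71(1):61–82.

Maurey B (1991) Some deviation inequalities. *Geometric and Functional Analysis* 1:188–197.

Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming* 171:115–166.

Zhang L, Yang J, Gao R (2022) A short and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362.
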